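# Sharp Logarithmic Factors for Last-Iterate Convergence in Matrix Games with Observed Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider self-play in an unknown $d\times d$ zero-sum game where each round reveals the two sampled actions and one noisy payoff. We give an algorithm whose played strategies have, with probability $1-\delta$ and at all rounds $t$ at once, duality gap
$$
\mathcal O\left(\sqrt{\frac{d\,(\log(d/\delta)+\log\log t)\,\log\log d}{t}}\right).
$$
The best earlier bound, due to Zhang (2026a), is $\mathcal O(\sqrt{d/t}\,\log^{3/2}(dt/\delta))$. We also prove that each of the terms $d\log d$, $d\log(1/\delta)$ and $d\log\log t$ is necessary. The dependence on time and confidence is therefore optimal, and the dependence on dimension is optimal within a factor $\sqrt{\log\log d}$. The main new tool is a monitor that re-estimates past losses from later samples, so that only a few actions pay for high-confidence exploration.

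## 1 Introduction

Two players who learn a zero-sum game by playing it are exposed to the weaknesses of their current strategies. A last-iterate guarantee limits this exposure by bounding the duality gap of the pair in use at every round. We ask how small this bound can be when the players see each other's actions and one noisy payoff per round.

If opponent actions are hidden, the known high-probability rates are $t^{-1/8}$ (Cai et al., 2023), $t^{-1/5}$ (Cai et al., 2025) and $t^{-1/4}$ (Fiegel et al., 2026), up to dimension and logarithmic factors. Hait et al. (2026) showed that observing actions permits $\widetilde{\mathcal O}(d^2/\sqrt t)$. Zhang (2026a), the work closest to ours, obtained $\mathcal O(\sqrt{d/t}\,\log^{3/2}(dt/\delta))$ and compared it with the bandit lower bound $\Omega(\sqrt{d/t})$. In sample complexity, these two bounds differ by the cube of a logarithm.

**Table 1.** Time-uniform guarantees with observed actions. Theorem 2 gives the ranges of the new lower bounds.

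| Work | Duality gap at round $t$ |
|---|---|
| Hait et al. (2026) | $\widetilde{\mathcal O}(d^2/\sqrt t)$ |
| Zhang (2026a) | $\mathcal O\big(\sqrt{d\log^3(dt/\delta)/t}\big)$ |
| **Theorem 1** | $\mathcal O\big(\sqrt{d(\log(d/\delta)+\log\log t)\log\log d\,/\,t}\big)$ |
| Bandit lower bound | $\Omega(\sqrt{d/t})$ |
| **Theorem 2(i)** | $\Omega\big(\sqrt{d\log(d/\delta)/t}\big)$ |
| **Theorem 2(ii)** | $\Omega\big(\sqrt{d\log\log t/t}\big)$ infinitely often |

This leaves the following question.

> *Which logarithmic factors does last-iterate convergence actually require?*

**Our results.** We settle the question up to a factor $\sqrt{\log\log d}$. Theorem 1 replaces $\log^3(dt/\delta)$ under the square root by $(\log(d/\delta)+\log\log t)\log\log d$. This is an improvement in each of $d$, $t$ and $\delta$. Theorem 2 shows that none of the three additive terms can be removed. In particular, finding an equilibrium requires a factor $\log d$ that finding a near-optimal bandit arm does not.

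**Technical ideas.** We start from the framework of Zhang (2026a). Each phase plays an adaptively weighted average of a baseline and auxiliary strategies, and a ratio correction offsets the variance of importance weighting. We add two ingredients.

The first is a stronger invariant for the baseline: an action may have small probability only if it is correspondingly suboptimal. The suboptimality pays for the action's larger estimation error. The invariant also keeps the average growth of the played coordinates constant during a phase. Together these facts remove the logarithms caused by small baseline probabilities.

The second ingredient addresses a product of logarithms. The correction only bounds the average variance inflation by $\mathcal O(\log d)$, and high-confidence estimation multiplies this by another logarithm. However, an auxiliary strategy stays in the played average after it is added, so later samples estimate its losses with much less variance. A *monitor* uses those samples to track every action's regret, with inflation only $\mathcal O(\log\log d)$. All actions start with a low learning rate and little implicit exploration. An action is *promoted* to a high rate when the monitor finds its regret large. We show that only $\mathcal O(d/\log d)$ actions are promoted in a phase.

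## 2 Preliminaries

**Notation.** Let $\Delta_d$ be the probability simplex in $\mathbb R^d$, with $d\ge2$. We regard a pair $z=(x,y)\in\mathcal Z=\Delta_d\times\Delta_d$ as one vector, indexed by the $2d$ actions of both players. The vector $1/z$ is its coordinatewise reciprocal. Logarithms are natural.

**Problem formulation.** The model is that of Hait et al. (2026) and Zhang (2026a). A matrix $A\in[-1,1]^{d\times d}$ is unknown. In round $t$, the common history determines $z_t=(x_t,y_t)$, and actions $I_t\sim x_t$ and $J_t\sim y_t$ are drawn independently. Both players see $(I_t,J_t,R_t)$, where $R_t\in[-1,1]$ has mean $A_{I_tJ_t}$ given the history and the actions. The row player minimizes, and
$$
\operatorname{Gap}(x,y)=\max_j(A^\top x)_j-\min_i(Ay)_i .
$$
A deterministic function $f$ is a *$\delta$-envelope* for an algorithm if, in every game, with probability at least $1-\delta$ we have $\operatorname{Gap}(z_t)\le f(t)$ for all $t\ge1$.

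For a nonnegative vector $\varphi=(\varphi^x,\varphi^y)$, define the linear loss map
$$
g(\varphi)=\tfrac12\big((\mathbf 1\mathbf 1^\top+A)\varphi^y,\ (\mathbf 1\mathbf 1^\top-A)^\top\varphi^x\big).
$$
For $z,z'\in\mathcal Z$ we have $\langle z',g(z)\rangle=1+\frac12(x'^\top Ay-x^\top Ay')\in[0,2]$. Consequently,
$$
\langle z',g(z)\rangle+\langle z,g(z')\rangle=2,\qquad
\langle z,g(z)\rangle=1,\qquad
\operatorname{Gap}(z)=2\max_{z'\in\mathcal Z}\big(1-\langle z',g(z)\rangle\big).\tag{1}
$$

## 3 Algorithm

The algorithm runs in phases of deterministic length. We describe one phase, with accuracy $\varepsilon$ and failure probability $\rho$, and number its rounds $t=1,\dots,N$.

**Phase structure.** Let $Q=2000$ and $\gamma=8\varepsilon/d$. A positive pair $b\in\mathcal Z$ is *$\varepsilon$-centered* if
$$
1-\langle z',g(b)\rangle+\gamma\langle z',1/b\rangle\le Q\varepsilon
\qquad\text{for all }z'\in\mathcal Z.\tag{2}
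$$
A phase aims to turn an $\varepsilon$-centered baseline into an $\varepsilon/2$-centered one. Phase $p\ge0$ uses $\varepsilon_p=2^{1-p}/Q$ and $\rho_p=\delta/(2(p+1)^2)$. The uniform pair is $\varepsilon_0$-centered, because $1+16\varepsilon_0\le2$.

**Phase parameters.** Set
$$
\begin{gathered}
H=\lceil\log(8d)\rceil,\qquad W=\frac H{\log H},\qquad B=22QH,\qquad L=2H+\log\frac{5dB}{\rho},\\
\theta=\frac L\varepsilon,\qquad \eta=\frac\theta W,\qquad \lambda=\frac\varepsilon H,\qquad
n=\left\lceil\frac{1600\,dL\log H}{H\varepsilon^2}\right\rceil,\qquad T=nH.
\end{gathered}\tag{3}
$$
The phase consists of $B$ blocks of $n$ rounds, so $N=Bn=22QT$. Action $i$ has learning rate $\eta_{t,i}=\eta w_{t,i}$, where $w_{t,i}=1$ until it is promoted and $w_{t,i}=W$ afterwards. Its tolerance is $h_i=1+1/(db_i)$.

**Adaptive averaging.** Start with $M_1=b$, $\tau_1=1$ and a uniform auxiliary pair $u_1\in\mathcal Z$. Round $t$ plays $z_t=M_t/\tau_t$. Define
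$$
r_{t,i}=\frac{u_{t,i}}{M_{t,i}},\qquad S_t=\sum_iw_{t,i}r_{t,i},\qquad K_t=\sum_iu_{t,i}r_{t,i},
$$
and update
$$
a_t=\min\left\{\frac1{T(1+S_t/d+K_t/H)},\ 4-\tau_t\right\},\qquad
M_{t+1}=M_t+a_tu_t,\qquad \tau_{t+1}=\tau_t+a_t.\tag{4}
$$
Once $\tau_t=4$, the played pair stays fixed until the phase ends.

**Estimating losses.** For $\varphi\ge0$, let $\widehat g_t(\varphi)$ be zero except at row $I_t$ and column $J_t$, where it equals, respectively,
$$
\frac{(1+R_t)\,\varphi^y_{J_t}}{2x_{t,I_t}y_{t,J_t}}
\qquad\text{and}\qquad
\frac{(1-R_t)\,\varphi^x_{I_t}}{2x_{t,I_t}y_{t,J_t}}.
$$
The auxiliary learners apply implicit exploration (Neu, 2015) at each action's own rate:
$$
X_t=\widehat g_t(a_tu_t),\qquad \ell_{t,i}=\frac{X_{t,i}}{1+2\eta_{t,i}X_{t,i}}.\tag{5}
$$

**Exponential weights with two rates.** Set
$$
c_{t,i}=\lambda\log\frac{M_{t+1,i}}{M_{t,i}}-\frac{3\gamma a_t}{M_{t,i}},\qquad
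u_{t+1,i}=u_{t,i}\exp\big(\eta_{t,i}(\mu_{t,i}-\ell_{t,i}-c_{t,i})\big).\tag{6}
$$
The normalizer $\mu_t$ takes one value on rows and one on columns, uniquely determined by $u_{t+1}\in\mathcal Z$. The first part of $c_t$ is Zhang's ratio correction, with its strength separated from the learning rate. The second part is a log-barrier bonus that restores (2) for the next phase.

**Monitoring and promotion.** Let $v_l$ be the sum of $a_su_s$ over block $l$. For $k\le B$ and a round $s$ in block $q\le k$, put
$$
\varphi^k_s=\mathbf 1\{q\ge k-1\}\,a_su_s+\mathbf 1\{q\le k-1\}\sum_{l<q}\frac{v_l}{n(k-1-l)}.\tag{7}
$$
Thus each old block $l\le k-2$ is spread evenly over blocks $l+1,\dots,k-1$, and the two newest blocks are estimated as they arrive. For $t$ in block $k$, the monitor is
$$
U_{t,i}=\sum_{s\le t}\min\{\widehat g_s(\varphi_s^k)_i,\ 1/\theta\}.
$$
An unpromoted action $i$ is promoted at the end of round $t$ if
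$$
\sum_{s\le t}(\mu_{s,i}-c_{s,i})-U_{t,i}\ge3\varepsilon h_i.\tag{8}
$$

> **Algorithm 1. Monitored exponential weights**
>
> **Input:** $d$ and $\delta$. Let $b$ be uniform. For $p=0,1,\dots$:
>
> 1. Compute (3) from $(\varepsilon_p,\rho_p)$. Set $M_1=b$, $\tau_1=1$, $w_1=\mathbf 1$, and let $u_1$ be uniform.
> 2. For $t=1,\dots,N$: play $M_t/\tau_t$, apply (4)–(6), update the monitor, and promote actions by (8).
> 3. Set $b\leftarrow M_{N+1}/\tau_{N+1}$.

**Comparison with prior algorithms.** As in Zhang (2026a), both players can run the procedure from their common observations, without estimating the matrix. The monitor keeps $B$ running sums, one for each $k$, and each changes in two coordinates per round. This costs $\mathcal O(B^2)=\mathcal O(\log^2d)$ operations. A round therefore takes $\mathcal O(d)$ operations, plus one monotone scalar equation $\alpha e^{\eta\mu}+\alpha'e^{\theta\mu}=1$ per player. Memory is $\mathcal O(d\log d)$, compared with Zhang's $\mathcal O(d)$. We have not optimized the constants.

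## 4 Theoretical Guarantees and Analysis

### 4.1 Last-iterate Guarantees

In both theorems, $t$ is the total number of rounds.

**Theorem 1 (Last-iterate convergence).** *There is a universal constant $C$ with the following property. For every $d\ge2$, $A\in[-1,1]^{d\times d}$ and $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\operatorname{Gap}(x_t,y_t)\le C\sqrt{\frac{d\,\log\log(8d)}t\left(\log\frac d\delta+\log\log(3t)\right)}
\qquad\text{for all }t\ge1.
$$

**Theorem 2 (Lower bounds).** *Fix $d\ge2$ and any algorithm.*

*(i) Let $\delta\le1/16$, let $1\le k\le(d+2)/4$ be an integer, and let $t\ge dk^2\log(k/\delta)$. In some game, with probability greater than $\delta$,*
$$
\operatorname{Gap}(x_t,y_t)\ge\frac18\sqrt{\frac{d\log(k/\delta)}t}.
$$

*(ii) If $\delta\le1/2$, every $\delta$-envelope $f$ satisfies*
$$
\limsup_{t\to\infty}f(t)\sqrt{\frac t{d\log\log t}}\ge\frac1{64}.
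$$

For fixed $\alpha\in(0,1]$, take $k=\max\{1,\lfloor d^{\alpha/2}/4\rfloor\}$ in part (i). This gives $\Omega(\sqrt{d\log(d/\delta)/t})$ for all $t\ge d^{1+\alpha}\log(d/\delta)$. A reduction from finding one near-optimal arm cannot give this bound, since that problem needs only $\mathcal O(d\log(1/\delta)/\varepsilon^2)$ samples (Even-Dar et al., 2006).

For fixed $d$ and $\delta\le1/2$, the two theorems identify $\sqrt{\log\log t/t}$ as the optimal time-uniform rate. Theorem 2 is proved in Appendix B.

### 4.2 Theoretical Analysis

We analyze a phase in three steps: a regret bound, its consequences for the played pair, and a proof that $N$ rounds suffice. Assume that $b$ is $\varepsilon$-centered with $Q\varepsilon\le2$, and condition on the history before the phase. Complete proofs are in Appendix A.

Let $\sigma_i$ be the round at whose end action $i$ is promoted, or $\infty$ if there is none. Write $\kappa=\eta\varepsilon$ and
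$$
\mathcal K_t=\sum_{s\le t}a_sK_s,\qquad
V_t=\sum_{s\le t}\sum_ia_sr_{s,i},\qquad
\Pi_t=\sum_{i:\sigma_i\le t}u_{\sigma_i+1,i}.
$$
The regret bound retains the nonnegative quantity
$$
\Psi_t(z')=3\gamma(\tau_{t+1}-1)\langle z',1/M_{t+1}\rangle+\frac\lambda4\mathcal K_t+\frac{\Pi_t}{2\eta}.
$$

**Lemma 3 (Joint regret).** *On an event $\mathcal G$ of probability at least $1-\rho$, for all $0\le t\le N$ and $z'\in\mathcal Z$,*
$$
\sum_{s\le t}a_s\langle u_s-z',g(u_s)\rangle+\Psi_t(z')\le18\varepsilon+\gamma\langle z',1/b\rangle+6\gamma V_t.\tag{9}
$$

The term $\gamma\langle z',1/b\rangle$ is the cost of rarely sampled actions, and it cancels against (2). To control $V_t$, we test (2) at the current pair and (9) at the baseline.

**Lemma 4 (Gap and centering).** *On $\mathcal G$, every pair played in the phase has gap at most $4Q\varepsilon$, and*
$$
\langle M_{N+1},1/b\rangle\le2Qd,\qquad \mathcal K_N\le8QH,\qquad \Pi_N\le4Q\kappa.
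$$
*If also $\tau_{N+1}=4$, then $z_{N+1}$ is $\varepsilon/2$-centered.*

Promotions increase $S_t$ and so slow the averaging. However, a promoted action has either a large auxiliary weight or a large estimation error. The bound on $\Pi_N$ limits the first kind, and concentration limits the second.

**Lemma 5 (Phase completion).** *On $\mathcal G$, at most $(4Q+32)d/H$ actions are promoted, and $\tau_{N+1}=4$.*

Each phase thus halves the accuracy parameter in $\mathcal O(dL\log H/\varepsilon^2)$ rounds. Summing over phases gives Theorem 1 (Appendix A.4).

## 5 Related Work

**Last-iterate convergence.** Playing an average of auxiliary strategies is the reduction of Cai et al. (2025). The baseline phases, adaptive weights, ratio correction and logarithmic telescoping used here come from Zhang (2026a). Log-barrier regularization is central to Fiegel et al. (2026) and Hait et al. (2026), and (2) can be read as an approximate equilibrium condition for that regularizer. Other recent work treats Markov games (Zhang, 2026b) and the cumulative duality gap with observed actions (Abe et al., 2026). We know of no earlier improvement to the bound of Zhang (2026a).

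**Action-dependent learning rates.** Update (6) is mirror descent with weighted entropy (Bubeck et al., 2017; Chen et al., 2021). Agarwal et al. (2017) and Lee et al. (2020) exploit the negative regret created by raising a learning rate. We use that term to count promotions. Bonuses inversely proportional to sampling probabilities appear in Exp3.P (Auer et al., 2002). The monitor's truncation is a standard device in robust mean estimation (Bubeck et al., 2013).

**Lower bounds.** Theorem 2(i) embeds a subset selection problem in a game. The logarithmic cost of subset selection is due to Kalyanakrishnan et al. (2012). Bacchiocchi et al. (2026) use the same symmetrization over one omitted arm as we do, for regret against adaptive adversaries, and their result motivated our construction. Theorem 2(ii) accumulates testing errors across time scales, as Duchi and Haque (2024) do for time-uniform estimation.

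## 6 Conclusion

The logarithmic cost of last-iterate convergence with observed actions is $\log d+\log(1/\delta)+\log\log t$, up to a factor $\log\log d$ in the number of rounds. We have not determined whether this last factor is necessary. In our proof it comes from a harmonic sum in the variance of the monitor.

## Appendix A. Proof of the upper bound

We work under the assumptions of Section 4.2, and $\mathbb E_t$ denotes expectation given the history before round $t$. We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $e^L$ with probability at most $e^{-L}$.

The parameters (3) satisfy
$$
3\le H\le\sqrt{8d},\qquad 2\le W\le H,\qquad W\log W\le H,\qquad
\kappa=\frac LW\ge2\log H>2,\qquad \frac{\eta d}T\le\frac\lambda{1600}.\tag{10}
$$
By (4), we have $1\le\tau_t\le4$, $M_t\ge b$, and
$$
a_t\le\frac1T,\qquad a_tS_t\le\frac dT\le1,\qquad a_tK_t\le\frac HT.\tag{11}
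$$
In particular $a_tr_{t,i}\le1$. Since $M_{t+1,i}/M_{t,i}=1+a_tr_{t,i}$, it follows that
$$
\tfrac12a_tr_{t,i}\le\log(M_{t+1,i}/M_{t,i})\le a_tr_{t,i}.\tag{12}
$$
Write $\|\varphi\|_t^2=\sum_j\varphi_j^2/M_{t,j}$. For predictable $\varphi\ge0$, summing over action pairs gives
$$
\mathbb E_t\widehat g_t(\varphi)=g(\varphi),\qquad
\mathbb E_t\widehat g_t(\varphi)_i^2\le\frac1{z_{t,i}}\sum_j\frac{\varphi_j^2}{z_{t,j}}\le\frac{16\|\varphi\|_t^2}{M_{t,i}}.\tag{13}
$$

### A.1 Joint regret

#### A.1.1 Concentration

Define
$$
Z_{t,i}=\sum_{s\le t}\eta_{s,i}\big(\ell_{s,i}-a_sg(u_s)_i\big),\qquad
Y_t=\sum_iu_{t,i}\big(\ell_{t,i}-2\eta_{t,i}\ell_{t,i}^2\big).
$$

**Lemma 6 (Estimation bounds).** *With probability at least $1-\rho$, the following hold for all $t\le N$ and all actions $i$.*

*(a) $|U_{t,i}-g(M_{t+1}-b)_i|\le\varepsilon h_i$.*

*(b) $Z_{t,i}\le L$.*

*(c) At most $32d/H$ actions $j$ have $\max_{s\le N}Z_{s,j}\ge\kappa$.*

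*(d) $\sum_{s\le t}Y_s\ge\tau_{t+1}-1-\lambda\mathcal K_t/20-\varepsilon$.*

We take $\mathcal G$ to be this event.

*Proof.* (a) Fix $k$. The vectors $\varphi_s^k$ are predictable, and $\sum_{s\le t}\varphi_s^k=M_{t+1}-b$ for $t$ in block $k$. We first bound their squared norms.

The first term of (7) occurs in at most $2n$ rounds. Its squared norm is $a_s^2K_s\le H/T^2$, for a total of at most $2/T$.

For the second term, let $s$ lie in block $q\le k-1$. Since $\sum_{l<q}v_l\le M_s$ and $\|v_l\|_1\le2n/T$, Cauchy–Schwarz in each coordinate gives
$$
\Big\|\sum_{l<q}\frac{v_l}{n(k-1-l)}\Big\|_s^2
\le\sum_{l<q}\frac{\|v_l\|_1}{n^2(k-1-l)^2}\le\frac4{nT(k-q)}.
$$
Summed over rounds, this is at most $4(1+\log B)/T$. Using $B=44000H$ and $H\ge3$, we obtain
$$
\sum_s\|\varphi_s^k\|_s^2\le\frac{12+8\log B}T\le\frac{100\log H}T.
$$

For $x\ge0$ we have $e^{\pm\min\{x,1\}}\le1\pm x+x^2$. Hence, with $G=\widehat g_s(\varphi_s^k)_i$,
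$$
\mathbb E_s\exp\big(\pm\theta(\min\{G,1/\theta\}-\mathbb E_sG)-\theta^2\mathbb E_sG^2\big)\le1.
$$
By Ville's inequality and (13), except with probability $2e^{-L}$, the error in (a) throughout block $k$ is at most
$$
\frac L\theta+\frac{1600\,\theta\log H}{Tb_i}\le\varepsilon+\frac\varepsilon{db_i}.
$$

(b) Let $F$ be a predictable set of actions of one player. At most one of them has $X_{t,i}\ne0$, and $x/(1+2x)\le\log(1+x)$. Thus
$$
\exp\Big(\sum_{i\in F}\eta_{t,i}\ell_{t,i}\Big)\le1+\sum_{i\in F}\eta_{t,i}X_{t,i}.
$$
Taking expectations and using $1+x\le e^x$ gives
$$
\mathbb E_t\exp\Big(\sum_{i\in F}(Z_{t,i}-Z_{t-1,i})\Big)\le1.\tag{14}
$$
With $F=\{i\}$, Ville's inequality shows that (b) fails for $i$ with probability at most $e^{-L}$.

(c) Let $m=\lceil16d/H\rceil$, so that $m\ge2H\ge2W$. Fix $m$ actions of one player, and stop each process $Z_{\cdot,i}$ when it first reaches $\kappa$. By (14), the exponential of their stopped sum is a supermartingale. All $m$ therefore reach $\kappa$ with probability at most $e^{-\kappa m}$.

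The number of such sets is at most $(ed/m)^m\le H^m\le e^{\kappa m/2}$. So, except with probability $e^{-\kappa m/2}\le e^{-L}$, at most $m-1\le16d/H$ actions of this player reach $\kappa$.

(d) We have $Y_t=\sum_iu_{t,i}X_{t,i}/(1+2\eta_{t,i}X_{t,i})^2$. The inequality $(1+x)^{-2}\ge1-2x$, together with (1), (11) and (13), gives
$$
\mathbb E_tY_t\ge a_t-64\eta a_t^2K_tS_t\ge a_t-\frac{64\eta d}Ta_tK_t.
$$
Moreover,
$$
0\le Y_t\le\langle u_t,X_t\rangle=\frac{a_t\,u^x_{t,I_t}u^y_{t,J_t}}{x_{t,I_t}y_{t,J_t}}.
$$
The second moment of the right side is $a_t^2\tau_t^2$ times the product of the row and column parts of $K_t$. Hence $\mathbb E_tY_t^2\le4a_t^2K_t^2$. Since $WH\le8d$, this yields
$$
\frac\theta2\mathbb E_tY_t^2\le\frac{16\eta d}Ta_tK_t.
$$
Nonnegativity of $Y_t$ and (10) now imply
$$
\mathbb E_te^{-\theta Y_t}
\le\exp\Big(-\theta\mathbb E_tY_t+\frac{\theta^2}2\mathbb E_tY_t^2\Big)
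\le\exp\Big(-\theta\Big(a_t-\frac\lambda{20}a_tK_t\Big)\Big).
$$
Ville's inequality proves (d) except with probability $e^{-L}$.

The total failure probability is at most $(4dB+2d+3)e^{-L}\le\rho$. ∎

#### A.1.2 Regret against one action

Let
$$
D_{t,i}=\sum_{s\le t}\big(\mu_{s,i}-c_{s,i}-a_sg(u_s)_i\big).
$$
This is the quantity estimated by the left side of (8).

Write $c_{t,i}=c^+_{t,i}-c^-_{t,i}$ for the two nonnegative terms in (6). Testing (2) at a pure pair containing $i$ gives $\gamma/b_i\le Q\varepsilon+1\le3$. With (3) and (10)–(12), this shows
$$
c^+_{t,i}\le\lambda\log2\le\frac\varepsilon4,\qquad
\eta_{t,i}c^+_{t,i}\le\frac{\lambda\eta d}T\le\frac18,\qquad
c^-_{t,i}\le\frac9T\le\frac1{2\theta}\le\frac\varepsilon2.\tag{15}
$$

**Lemma 7 (Effect of promotion).** *On $\mathcal G$, we have $D_{t,i}\le7\varepsilon h_i$ for all $t\le N$ and all $i$. If $\sigma_i\le N$, then*
$$
\log(d\,u_{\sigma_i+1,i})+Z_{\sigma_i,i}\ge2\kappa.\tag{16}
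$$

*Proof.* Write $\sigma=\sigma_i$. Lemma 6(a) and (8) give $D_{t,i}\le4\varepsilon h_i$ for $t<\sigma$. Suppose now that $\sigma\le N$. The same facts give $D_{\sigma,i}\ge2\varepsilon h_i\ge2\varepsilon$.

Normalization forces $\mu_{t,i}\le\max_j(\ell_{t,j}+c_{t,j})$, since otherwise all weights of that player would increase. Also $\ell_{t,j}\le1/(2\eta)\le\varepsilon/4$. By (15), $D_{t,i}$ therefore grows by at most $\varepsilon$ per round, so $D_{\sigma,i}\le4\varepsilon h_i+\varepsilon$.

For $t\ge\sigma$, unrolling (6) from $u_{1,i}=1/d$ gives
$$
\log(d\,u_{t+1,i})+Z_{t,i}=\eta D_{\sigma,i}+\theta(D_{t,i}-D_{\sigma,i}).
$$
At $t=\sigma$, this proves (16). For later $t$, the left side is at most $\log d+L\le2L$ by Lemma 6(b). As $D_{\sigma,i}\ge0$, we conclude that $D_{t,i}\le D_{\sigma,i}+2\varepsilon\le7\varepsilon h_i$. ∎

#### A.1.3 Proof of Lemma 3

We bound the normalizers from below. By (6),
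$$
u_{s,i}e^{-\eta_{s,i}(\ell_{s,i}+c_{s,i})}=u_{s+1,i}e^{-\eta_{s,i}\mu_{s,i}}\ge u_{s+1,i}(1-\eta_{s,i}\mu_{s,i}).
$$
On the left, use $e^{-x}\le1-x+x^2$ for $x\ge-1$, which applies by (15), and $(\ell+c)^2\le2\ell^2+2c^2$. Divide by $\eta_{s,i}$ and sum over $i$. Since $\langle u_{s+1},\mu_s\rangle=\langle z',\mu_s\rangle$, the result is
$$
\langle z',\mu_s\rangle\ge\sum_i\frac{u_{s+1,i}-u_{s,i}}{\eta_{s,i}}+Y_s+\sum_iu_{s,i}\big(c_{s,i}-2\eta_{s,i}c_{s,i}^2\big).\tag{17}
$$

Using $c^2\le(c^+)^2+(c^-)^2$ and (15), we have $c_{s,i}-2\eta_{s,i}c_{s,i}^2\ge\frac34c^+_{s,i}-2c^-_{s,i}$. By (12), the last sum in (17) is therefore at least
$$
\tfrac38\lambda a_sK_s-6\gamma\sum_ia_sr_{s,i}.
$$

The first sum in (17) telescopes over $s\le t$. Each action contributes at least $-u_{1,i}/\eta$, and these terms total $-2/\eta\ge-\varepsilon$. An action with $\sigma_i\le t$ contributes in addition
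$$
u_{\sigma_i+1,i}\Big(\frac1\eta-\frac1\theta\Big)\ge\frac{u_{\sigma_i+1,i}}{2\eta}.
$$
Combining these bounds with Lemma 6(d) gives
$$
\sum_{s\le t}\langle z',\mu_s\rangle\ge\tau_{t+1}-1+\frac\lambda4\mathcal K_t+\frac{\Pi_t}{2\eta}-6\gamma V_t-2\varepsilon.\tag{18}
$$

Next, $\log(M_{t+1,i}/b_i)\le\log(4d)+1/(db_i)\le Hh_i$, and $M_{s,i}$ is nondecreasing in $s$. Hence
$$
\sum_{s\le t}c_{s,i}\le\varepsilon h_i-\frac{3\gamma(\tau_{t+1}-1)}{M_{t+1,i}}.\tag{19}
$$
Insert (18) and (19) into $\langle z',D_t\rangle\le7\varepsilon\langle z',h\rangle$, which holds by Lemma 7. This gives (9), because
$$
\tau_{t+1}-1=\sum_{s\le t}a_s\langle u_s,g(u_s)\rangle,\qquad
8\varepsilon\langle z',h\rangle=16\varepsilon+\gamma\langle z',1/b\rangle.\qquad∎
$$

### A.2 Gap and centering

*Proof of Lemma 4.* Fix $0\le t\le N$. Abbreviate $M=M_{t+1}$, $\tau=\tau_{t+1}$ and $z=M/\tau$, and let $\nu=\langle M,1/b\rangle/(2d)$. By (12) and Jensen's inequality,
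$$
V_t\le2\sum_i\log(M_i/b_i)\le4d\log\nu.
$$
Adding (2) and (9) therefore gives, for all $z'\in\mathcal Z$,
$$
\tau\big(1-\langle z',g(z)\rangle\big)+\Psi_t(z')\le(Q+18+192\log\nu)\,\varepsilon.\tag{20}
$$

Apply (2) at $z$, then (1), and then (20) at $b$:
$$
16\varepsilon\nu=\gamma\langle M,1/b\rangle
\le\tau Q\varepsilon+\tau\big(1-\langle b,g(z)\rangle\big)
\le(5Q+18+192\log\nu)\,\varepsilon.
$$
The tangent to the logarithm at $24$ gives $192\log\nu\le8\nu+419$. Thus $8\nu\le5Q+437$, so $\nu\le Q$. Since $18+192\log Q\le Q$, the right side of (20) is at most $2Q\varepsilon$.

Maximizing (20) over $z'$ gives $\operatorname{Gap}(z)\le4Q\varepsilon$. Taking $z'=z$ gives $\mathcal K_t\le8QH$ and $\Pi_t\le4Q\kappa$. If $\tau=4$, dividing (20) by four gives
$$
1-\langle z',g(z)\rangle+\frac{9\gamma}{16}\langle z',1/z\rangle\le\frac{Q\varepsilon}2.
$$
As $9/16\ge1/2$, the pair $z$ is $\varepsilon/2$-centered. ∎

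### A.3 Phase completion

*Proof of Lemma 5.* By (16), a promoted action has $u_{\sigma_i+1,i}\ge e^\kappa/d$ or $Z_{\sigma_i,i}\ge\kappa$. The number of actions of the first kind is at most
$$
d\,e^{-\kappa}\Pi_N\le4Qd\,\kappa e^{-\kappa}\le4Qd\,e^{-\kappa/2}\le4Qd/H.
$$
Lemma 6(c) bounds the number of the second kind by $32d/H$.

Let $w_i$ be the final value of $w_{t,i}$. We use (12) and the inequality $w\log x\le x+w\log w$. Only promoted actions have $w_i\log w_i\ne0$, and for them it is at most $H$. With Lemma 4, this gives
$$
\sum_{t\le N}a_tS_t\le2\sum_iw_i\log\frac{M_{N+1,i}}{b_i}
\le4Qd+2(4Q+32)d\le13Qd.
$$

If $\tau_{N+1}<4$, the first term attains the minimum in (4) in every round. Then
$$
N=T\sum_{t\le N}a_t\Big(1+\frac{S_t}d+\frac{K_t}H\Big)\le T(3+13Q+8Q)<22QT=N,
$$
which is a contradiction. ∎

### A.4 Combining the phases

*Proof of Theorem 1.* The initial baseline is $\varepsilon_0$-centered. Suppose phase $p$ starts from an $\varepsilon_p$-centered baseline. By Lemmas 3–5, with conditional probability at least $1-\rho_p$, its gaps are at most $4Q\varepsilon_p$ and its output is $\varepsilon_{p+1}$-centered. Since $\sum_p\rho_p<\delta$, a union bound over the first failing phase shows that all phases succeed with probability at least $1-\delta$.

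By (3), the phase lengths satisfy
$$
4^p\le N_p=\mathcal O\big(dL_p\log H/\varepsilon_p^2\big),\qquad
L_p=\mathcal O\big(\log(d/\delta)+\log(p+1)\big),
$$
and $L_p$ increases with $p$. If global round $t$ lies in phase $p$, a geometric sum gives $t=\mathcal O(dL_p\log H/\varepsilon_p^2)$. Therefore
$$
\operatorname{Gap}(z_t)\le4Q\varepsilon_p=\mathcal O\Big(\sqrt{dL_p\log H/t}\Big).
$$
For $p\ge1$ we have $t\ge N_{p-1}\ge4^{p-1}$, so $L_p=\mathcal O(\log(d/\delta)+\log\log(3t))$. This also holds for $p=0$. Finally, $\log H=\mathcal O(\log\log(8d))$. ∎

## Appendix B. Proof of the lower bounds

Symbols in this appendix are independent of the algorithm's parameters. All payoffs are in $\{-1,1\}$, with means in $[-5/8,5/8]$. Two such laws with means $m,m'$ have KL divergence at most $(m-m')^2/(1-m'^2)\le2(m-m')^2$.

Both proofs draw a random pair of games that differ by $\alpha$ in every entry of one row $i$. Let $P$ and $P'$ be the joint laws of this draw and $t$ rounds of play in the first and second game, respectively. Let $N_i$ be the number of plays of row $i$. The chain rule and data processing give, for every event $\mathcal E$,
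$$
P(\mathcal E)\log\frac1{P'(\mathcal E)}-\log2\le\operatorname{KL}(P\|P')\le2\alpha^2\,\mathbb E_PN_i.\tag{21}
$$

### B.1 Dimension and confidence

*Proof of Theorem 2(i).* Let $\alpha=\frac14\sqrt{d\log(k/\delta)/t}$, so that $k\alpha\le1/4$. For a set $S$ of at most $k$ rows, define
$$
A^S=\alpha\,(k\,\mathrm{Id}-\mathbf 1_S\mathbf 1^\top).
$$
A column strategy with mass at least $1/k$ on every element of $S$ guarantees payoff at least zero. Hence, for every pair $(x,y)$,
$$
\operatorname{Gap}(x,y)\ge-(A^Sy)_i=\alpha(1-ky_i)\qquad\text{for all }i\in S.
$$
Let $\mathcal L=\{j:y_{t,j}>1/(2k)\}$. Then $|\mathcal L|\le2k-1\le d/2$, and a gap below $\alpha/2$ implies $S\subseteq\mathcal L$.

Suppose the claim is false. Then $S\subseteq\mathcal L$ with probability at least $1-\delta$ in every game $A^S$. Draw $S$ uniformly among sets of size $k-1$, and draw $i$ uniformly outside $S$. Take $A^S$ as the first game and $A^{S\cup\{i\}}$ as the second, and let
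$$
\mathcal E=\{S\subseteq\mathcal L,\ i\notin\mathcal L\}.
$$

Under $P$, the row $i$ is independent of the play given $S$. Thus
$$
P(\mathcal E)\ge\frac{1-\delta}2\ge\frac{15}{32},\qquad
\mathbb E_PN_i\le\frac t{d-k+1}\le\frac{4t}{3d}.
$$
Under $P'$, condition on the set $S\cup\{i\}$ and the play. The row $i$ is then uniform in that set. The event $\mathcal E$ requires that $\mathcal L$ omit exactly one element of the set and that this element be $i$. Hence $P'(\mathcal E)\le\delta/k$.

Since $\log2\le\frac14\log(k/\delta)$, inequality (21) gives
$$
\frac7{32}\log\frac k\delta\le\frac{8\alpha^2t}{3d}=\frac16\log\frac k\delta,
$$
which is a contradiction. ∎

### B.2 The iterated logarithm

*Proof of Theorem 2(ii).* Let $A^\xi=\frac12\mathrm{Id}+\xi\mathbf 1^\top$, with gap function $\operatorname{Gap}_\xi$, and let $\Xi=[0,1/(4d)]^d$. Write $\bar\xi$ for the mean coordinate of $\xi$, and put $v(\xi)=1/(2d)+\bar\xi$.

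For $\xi\in\Xi$, the strategy $y_j=1/d+2(\bar\xi-\xi_j)$ gives payoff $v(\xi)$ against every row. Hence, for every pair $(x,y)$ and every row $i$,
$$
\operatorname{Gap}_\xi(x,y)\ge v(\xi)-(A^\xi y)_i.
$$

Suppose $\operatorname{Gap}_\xi(x,y)\le\beta$. The numbers $(A^\xi y)_i-v(\xi)+\beta$ are then nonnegative and have mean $\beta$. So at least half the rows satisfy $(A^\xi y)_i\le v(\xi)+\beta$. For such a row, if $\xi'=\xi-8\beta e_i$ lies in $\Xi$, then
$$
\operatorname{Gap}_{\xi'}(x,y)\ge7\beta-8\beta/d\ge3\beta.\tag{22}
$$

Assume the limit superior in the theorem is less than $1/64$. For a large integer $K$ and $K<m\le2K$, put
$$
t_m=256^m,\qquad \beta_m=\frac1{64}\sqrt{\frac{d\log K}{t_m}}.
$$
We have $\log\log t_m=(1+o(1))\log K$ uniformly in $m$. For large $K$, all these $m$ therefore satisfy $f(t_m)\le\beta_m$ and $8\beta_m\le1/(32d)$.

Let $F_m(\xi)$ be the event that $m$ is the first index in $(K,2K]$ with $\operatorname{Gap}_\xi(z_{t_m})>2\beta_m$. These $K$ events are disjoint. We can thus fix $m$ such that $F_m(\xi)$ has probability at most $1/K$ when $\xi$ is uniform on $\Xi$ and the game is $A^\xi$.

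Draw $\xi$ and a row $i$ uniformly and independently, and set $\xi'=\xi-8\beta_me_i$. Take $A^\xi$ as the first game and $A^{\xi'}$ as the second, with $t=t_m$. Let
$$
\mathcal E=\{\xi'\in\Xi\}\cap F_m(\xi').
$$
Translation invariance of Lebesgue measure gives $P'(\mathcal E)\le1/K$.

Under $P$, the envelope holds with probability at least $1/2$. Changing the entries by at most $8\beta_m$ changes any gap by at most $16\beta_m$. So, when the envelope holds,
$$
\operatorname{Gap}_{\xi'}(z_{t_l})\le\beta_l+16\beta_m\le2\beta_l\qquad\text{for }K<l<m.
$$
Also, $i$ is independent of $\xi$ and the play. With conditional probability at least $1/2$, it is therefore one of the rows covered by (22) at time $t_m$. Finally, $\xi'\notin\Xi$ has probability at most $1/8$. Together these facts give $P(\mathcal E)\ge1/4-1/8=1/8$.

Since $\mathbb E_PN_i=t_m/d$, inequality (21) yields
$$
\frac18\log K-\log2\le\frac{128\beta_m^2t_m}d=\frac1{32}\log K,
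$$
which is false for large $K$. ∎
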